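\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\bfseries The Exact Minimax Error of High-Dimensional
Dynamic Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

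\begin{abstract}
This paper determines the limiting minimax misclassification error of
high-dimensional linear and quadratic discriminant analysis when the
discriminant direction moves with an index variable. The direction is not
sparse, and only the total angle through which it turns is restricted. The
error has an explicit formula at every signal-to-noise ratio. It is attained
by a polynomial-time classifier that knows none of the model parameters. A
hardest trajectory alternates between resting and turning abruptly through a
universal angle of about $78.35^\circ$. We prove this by a sharp inequality
for curves on a sphere, obtained with the linear programming method of sphere
packing. The minimax error is unchanged by a fixed number of further
covariance spikes of arbitrary size, provided that they lie in a fixed unknown
subspace orthogonal to the trajectory.
\end{abstract}

\section{Introduction}

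In many classification problems the class distributions depend on an observed
index, such as time, age or tumor size. Dynamic versions of Linear Discriminant
Analysis (LDA) and Quadratic Discriminant Analysis (QDA) let the decision rule
depend on this index. Under sparsity, Jiang, Chen and Leng~\cite{JCL} obtained
rates of convergence for dynamic LDA, and Hu and Yao~\cite{HY} did so for
dynamic principal components. Ouyang, Wu, Hao and Zhang~\cite{OWHZ}, building
on~\cite{NHD}, replaced sparsity by a spiked covariance. Their Dynamic
Supervised Principal Component Analysis (DSPCA) estimates a moving subspace
and applies LDA or QDA within it. They proved that this subspace is
consistently estimated when the spikes are of order at least the dimension.
Minimax rates for tracking a drifting subspace without labels are given
in~\cite{BJSY}.

When features outnumber observations and the signal is not sparse, useful
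classification is possible long before the subspace can be estimated. The
excess error then stays bounded away from zero, and a rate of convergence does
not describe it. Exact limits of this kind are known for static
problems~\cite{DW} and for finitely many related tasks or views with a given
correlation structure~\cite{NC,Reeves,RR,YSL,ZFLH}. In a dynamic problem that
structure is an unknown infinite-dimensional object. Three questions therefore
remain. What error can be guaranteed? Which rule guarantees it? Which kind of
change is hardest to follow?

We answer these questions for a Gaussian model with one moving discriminant
direction. Change is measured by the total angle $B$ through which the
direction turns, the analogue of path length in online
learning~\cite{Zinkevich}. There are four findings. First, the minimax error
converges to an explicit function of $pB/(n\lambda^2)$, where $p$ is the
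dimension, $n$ the sample size and $\lambda$ the signal strength. Second, one
data-driven projection rule attains it. Third, the worst case is attained by
trajectories that move in jumps of a fixed angle $\phi_*\approx78.35^\circ$,
which depends on no model parameter. Under a simple condition every hardest
trajectory must move in this way. Fourth, additional spikes orthogonal to the
trajectory cost nothing. To our knowledge, the exact minimax error of
high-dimensional dynamic classification had not been found for any
nonparametric class of trajectories.

The proofs use several known tools. Our analysis of a given trajectory uses
approximate message passing and Gaussian conditioning~\cite{BM,Bolthausen},
and its recursion is of the type studied in~\cite{RR}. The lower bound uses the
cavity method with a small side channel~\cite{LM,Montanari}. The new step is
the optimization over all trajectories. We reduce it to a sharp analogue of the
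Welch bound~\cite{Welch} in which length takes the place of dimension. We prove
that inequality by the linear programming method of Cohn, Elkies and
Kumar~\cite{CE,CK}, using a band-limited interpolant of the kind described
in~\cite{Vaaler}. The extremal configurations resemble the cluster crystals of
soft-matter physics~\cite{Likos}.

Section~\ref{sec2} reviews DSPCA and states the model. Section~\ref{sec3}
presents the classifier and the theorems, and Section~\ref{sec4} discusses
their scope. All proofs are in the Supplementary Material.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is
the Frobenius norm. The angle between unit vectors is
$\angle(v,v')=\arccos(v^\top v')$. We write $\Phi$ and $\varphi$ for the
standard normal distribution function and density, and $x_+=\max\{x,0\}$.

\section{Dynamic Discriminant Analysis Without Sparsity}\label{sec2}

\subsection{Dynamic Supervised Principal Component Analysis}

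Let $X\in\R^p$ be a feature vector, $Y\in\{1,2\}$ its label and $U$ an index.
Write $\delta(u)$ for the difference of the class means at $U=u$, and
$\Sigma(u)$ for the pooled covariance. DSPCA smooths the data near $u$,
projects on the leading eigenvectors of
\[
\hat\Sigma(u)+\rho\,\hat\delta(u)\hat\delta(u)^\top,\qquad\rho>0,
\]
and classifies the projected observation.

An eigenvector of this matrix whose eigenvalue $z$ is outside the spectrum of
$\hat\Sigma(u)$ is proportional to $\{zI-\hat\Sigma(u)\}^{-1}\hat\delta(u)$. It
is thus a polynomial in one local covariance matrix, applied to one local mean
difference. The method of Section~\ref{sec3} allows products of covariance
matrices taken at different index values.

\subsection{A Model with One Moving Direction}

We study the model
\begin{equation}\label{model}
X=\sqrt\lambda\,\theta\,v(U)+Z,\qquad
\theta\mid\{Y=c\}\sim\cN(\mu_c,\sigma_c^2),\qquad Z\sim\cN(0,I_p).
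\end{equation}
Here $v(u)$ is an unknown unit vector, $\mathrm P(Y=c)=\pi_c$, and $U$ is
uniform on $[0,1]$. The three objects $U$, $(Y,\theta)$ and $Z$ are
independent. At index $u$, class $c$ is Gaussian with mean
$\sqrt\lambda\mu_cv(u)$ and spiked covariance
$I_p+\lambda\sigma_c^2v(u)v(u)^\top$. This is a dynamic LDA model if
$\sigma_1=\sigma_2$ and a dynamic QDA model otherwise.

The angle travelled up to index $u$ is
\[
s_v(u)=\sup_{0\le u_0<\cdots<u_k\le u}\ \sum_{j=1}^k\angle(v(u_{j-1}),v(u_j)),
\]
which equals $\int_0^u\|v'\|$ for smooth curves. Our parameter space is
\[
\mathcal C(B)=\{v:\ s_v(1)\le B\}.
\]
It contains gradual drift, bursts and change points. It is invariant under
increasing changes of the index, so any known continuous index distribution
reduces to the uniform one. For a classifier $\hat y$ trained on $n$
independent copies of $(X,U,Y)$, let
$\Err(\hat y,v)=\mathrm P\{\hat y(X,U)\ne Y\}$. The probability is over both
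the training data and an independent test observation.

\section{Dynamic Krylov Discriminant Analysis}\label{sec3}

\subsection{Implementation}

Dynamic Krylov Discriminant Analysis (DKDA) is described in
Algorithm~\ref{alg}. With a single mean and a single covariance matrix, Step~2
is the Krylov construction behind partial least squares~\cite{Helland}.

\begin{algorithm}[ht]
\KwIn{Training data, positive integers $H,J,T,R$, and a point $(x^*,u^*)$.}
\KwOut{A predicted label.}
\textbf{Step 1:} Reserve a fraction $1/R$ of the data as a second sample.
Divide $[0,1]$ into $H$ equal windows. Divide the window containing $u^*$ into
$J$ equal bins.

\textbf{Step 2:} From the first sample, compute the mean $\bar x_{bc}$ and the
matrix $S_{bc}=\sum x_ix_i^\top$ for each bin $b$ and class $c$. Set
$\cK_0=\mathrm{span}\{\bar x_{bc}\}$ and
$\cK_{t+1}=\cK_t+\sum_{b,c}S_{bc}\cK_t$.

\textbf{Step 3:} Project $x^*$ and the second sample onto $\cK_T$. Classify by
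QDA fitted to the second-sample points in the bin of $u^*$. If the fit is
undefined, predict class 1.
\caption{Dynamic Krylov Discriminant Analysis (DKDA)}\label{alg}
\end{algorithm}

\subsection{Tuning}

Before running the algorithm, set aside $\lceil\sqrt n\rceil$ observations for
validation. Choose $(H,J,T,R)\in\{1,\dots,n\}^4$ to minimize the validation
error, and call the resulting rule $\hat y_{\rm DKDA}$. Every $\cK_t$ has
dimension at most $n$, so the number of arithmetic operations is polynomial in
$n$ and $p$. None of $\lambda,B,\pi_c,\mu_c,\sigma_c$ is used.

\subsection{Theoretical Results}

Let $\phi_*$ minimize $\phi(1+2\cos^2\phi)$ on $[\pi/3,\pi/2]$, and let $c_*$
be the minimum. Numerically,
\[
\phi_*\approx1.3675\ \ (78.35^\circ),\qquad c_*\approx1.4790.
\]

\begin{assumption}\label{a1}
The constants $\pi_1,\pi_2>0$, $\mu_1\ne\mu_2$ and $\sigma_1,\sigma_2\ge0$ do
not depend on $n$.
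\end{assumption}

\begin{assumption}\label{a2}
As $n\to\infty$, the quantities $B$, $n/B$ and $\lambda$ tend to infinity, and
\[
\frac{pB}{c_*\,n\lambda^2}\longrightarrow\zeta\in(0,\infty).
\]
\end{assumption}

The first two limits say that the direction turns many times and that many
observations are collected per radian. Given the last limit,
$\lambda\to\infty$ means that $p$ is much larger than the local sample size
$n/B$. It holds automatically if $p\ge n$. There is no upper bound on $p$.

The answer is expressed through a scalar problem. Let $e(q)$ be the Bayes error
for predicting $Y$ from $\sqrt q\,\theta+\cN(0,1)$, and put
\[
m(q)=\sum_{c=1}^2\pi_c\Big(\mu_c^2+\frac{\sigma_c^4q}{1+\sigma_c^2q}\Big).
\]
The function $m$ is positive, bounded, nondecreasing and concave, and $m(q)/q$
decreases strictly from $\infty$ to $0$. Define
\begin{equation}\label{gdef}
g(\zeta)=e(q_\zeta),\qquad\text{where } q_\zeta>0\text{ solves } m(q)=\zeta q.
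\end{equation}
Then $g$ extends to a bounded, continuous, nondecreasing function on
$[0,\infty)$. Let $\bar g$ be its least concave majorant.

\begin{theorem}\label{t1}
Under model~\eqref{model} and Assumptions~\ref{a1}--\ref{a2},
\[
\lim_{n\to\infty}\ \inf_{\hat y}\sup_{v\in\mathcal C(B)}\Err(\hat y,v)
=\lim_{n\to\infty}\ \sup_{v\in\mathcal C(B)}\Err(\hat y_{\rm DKDA},v)
=\bar g(\zeta).
\]
The infimum is over all classifiers, including those that know every parameter
except $v$. The limits are the same if $v$ is required to be infinitely
differentiable.
\end{theorem}

The constant $c_*$ arises as follows. Suppose the direction makes $B/\phi$
equally spaced jumps of angle $\phi$, and that nonadjacent positions are
orthogonal. Each position receives $n\phi/B$ observations. It also borrows from
its two neighbors, each with weight $\cos^2\phi$. The effective sample size is
$(n/B)\phi(1+2\cos^2\phi)$, which is smallest at $\phi_*$. Theorem~\ref{t1}
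says that the only way to do more damage is to use different jump frequencies
on two parts of the index range. That freedom produces the concave majorant.

\begin{corollary}\label{c1}
Suppose the classes are equally likely and have laws
$\cN(\pm\sqrt\lambda\,v(u),I_p)$. Let $x_0\approx1.1906$ solve
$2\Phi(-x)=x\varphi(x)$, and put $\zeta_0=x_0^{-2}\approx0.705$. Under
Assumption~\ref{a2} the minimax error converges to
\[
\begin{cases}
x_0^2\,\Phi(-x_0)\,\zeta\approx0.1657\,\zeta,&\zeta\le\zeta_0,\\
\Phi(-\zeta^{-1/2}),&\zeta\ge\zeta_0.
\end{cases}
\]
\end{corollary}

Thus, once the minimax error is below about $11.7\%$, it is inversely
proportional to the sample size. In this range a hardest curve spends its
rotation on a fraction $\zeta/\zeta_0$ of the index values. For example, at
$\zeta=0.1$ the minimax error is $1.66\%$, whereas $g(0.1)$ is only $0.08\%$.

The next theorem shows that the jumps are forced.

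\begin{theorem}\label{t2}
In the setting of Theorem~\ref{t1}, suppose that some line lies above the graph
of $g$ and touches it only at $\zeta$. Let $v_n\in\mathcal C(B)$ satisfy
$\Err(\hat y_{\rm DKDA},v_n)\to\bar g(\zeta)$. Fix $t>0$, and let $U'$ be
uniform on $[U,U+t/B]$, truncated at $1$. Then the distance from
$s_{v_n}(U')-s_{v_n}(U)$ to $\phi_*\mathbb Z$ tends to zero in probability.
\end{theorem}

In Corollary~\ref{c1} the condition holds for every $\zeta>\zeta_0$. In
particular, curves that rotate at the constant speed $B$ are then strictly
easier than the worst case.

\subsection{Extension to Additional Spikes}

The model of~\cite{OWHZ} allows several covariance spikes, all contained in a
fixed low-dimensional subspace. To include such spikes, consider
\begin{equation}\label{model2}
X=\sqrt\lambda\,\theta\,v(U)+\xi+Z,\qquad
\xi\mid(U,Y,\theta,Z)\sim\cN(0,\Lambda^{(Y)}(U)).
\end{equation}
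The ranges of all $\Lambda^{(c)}(u)$ lie in an unknown subspace $\cW$ of
dimension at most $r$, and every $v(u)$ is orthogonal to $\cW$. The matrices
$\Lambda^{(c)}(u)$ are measurable in $u$ and otherwise arbitrary in size and
regularity.

\begin{theorem}\label{t3}
Let $r$ be fixed. Under Assumptions~\ref{a1}--\ref{a2}, the minimax error in
model~\eqref{model2}, over $v\in\mathcal C(B)$ and all such $\cW$ and
$\Lambda^{(c)}$, also converges to $\bar g(\zeta)$.
\end{theorem}

The classifier used here inserts a resolvent in Step~2 and replaces QDA by
empirical risk minimization in Step~3.

\section{Conclusion}\label{sec4}

We have found the minimax error of dynamic LDA and QDA under a rotation budget,
an adaptive rule that attains it, and trajectories that are hardest. The
results are asymptotic, and we make no claim about finite-sample performance.
They assume spherical Gaussian noise and one moving discriminant direction,
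apart from the orthogonal spikes of Theorem~\ref{t3}. Several interacting
directions, bounded $\lambda$ and a multivariate index are not covered.

\newpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Lemmas~\ref{l1} and~\ref{l2} prove the geometric inequality.
Lemmas~\ref{l3}--\ref{l5} analyze DKDA in one window, and Lemma~\ref{l6} gives
the matching lower bound. The theorems are proved afterwards. We use three
published facts.

\begin{enumerate}
\item[(F1)] The number of positive zeros of a nonzero real power series inside
its interval of convergence, counted with multiplicity, is at most the number
of sign changes of its coefficients~\cite{PS}.
\item[(F2)] Let $\bZ$ be an $N\times p$ standard Gaussian matrix, with
$N\to\infty$ and $p/N\to\infty$. In probability, the spectral distribution of
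$(\bZ\bZ^\top-pI)/\sqrt{pN}$ tends to the semicircle law on $[-2,2]$ and its
norm tends to $2$. The same holds for a GOE matrix with off-diagonal variance
$1/N$~\cite{BY,DS}.
\item[(F3)] Let $\bth$ be a random vector with finite moments. Let $V_\eta$ be
its conditional covariance given some fixed information and
$\sqrt\eta\,\bth+\cN(0,I)$. Then
$\frac{d}{d\eta}\E\,\tr V_\eta=-\E\|V_\eta\|_F^2$~\cite{PP}.
\end{enumerate}

We also use that $e$ is nonincreasing and that
$|e(q)-e(q')|\le C|\sqrt q-\sqrt{q'}|$. The first holds because noise can be
added. The second holds because the total variation distance between
$\cN(x,I)$ and $\cN(x',I)$ is at most $\|x-x'\|$.

\begin{lemma}\label{l1}
Let $k(x)=\cos^2(x)1_{\{|x|\le\pi/2\}}$. There is an even, continuous,
integrable function $k_0$ with the following properties. Its Fourier transform
takes values in $[0,c_*]$, and $\int k_0=c_*$. The difference $\Delta=k-k_0$ is
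nonnegative and vanishes exactly on $\phi_*\mathbb Z$.
\end{lemma}

\begin{proof}
The derivative of $\phi(1+2\cos^2\phi)$ is $\psi(2\phi)$, where
$\psi(x)=2+\cos x-x\sin x$. On $[2\pi/3,\pi]$ the function $\psi$ is convex and
starts negative, and $\psi(2.73)<0<\psi(2.74)$. Hence $\phi_*$ is unique. With
$a=\cos^2\phi_*$ we have
\begin{equation}\label{crit}
2\phi_*\sin2\phi_*=1+2a,\qquad 2.73<2\phi_*<2.74.
\end{equation}
Put $\beta=1-4a\in(0.832,0.841)$ and
$\varrho=(2\phi_*/\pi)^2\in(0.755,0.761)$. Define
\[
k_0(\phi_*t)=\Big(\frac{\sin\pi t}{\pi t(1-t^2)}\Big)^2(1-\beta t^2)
=\frac{\sin^2\pi t}{\pi^2}
\Big\{\frac1{t^2}+\frac a{(t-1)^2}+\frac a{(t+1)^2}+\frac{1+2a}{1-t^2}\Big\}.
\]
Term by term, this equals $\int_{-1}^1f(\omega)e^{2\pi i\omega t}d\omega$, where
\[
f(\omega)=(1-|\omega|)(1+2a\cos2\pi\omega)+\frac{1+2a}{2\pi}\sin2\pi|\omega|.
\]
Since $\sin x\le x$ for $x\ge0$, we have $f\le f(0)=1+2a$. With
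$x=2\pi(1-|\omega|)$,
\[
2\pi f(\omega)=(1-4a)(x-\sin x)+2a\{x(2+\cos x)-3\sin x\}\ge0,
\]
because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. As
$\phi_*(1+2a)=c_*$, the Fourier assertions follow.

Suppose $t^2\ge1/\beta$. Then $k_0(\phi_*t)\le0\le k(\phi_*t)$. Since
$\beta>\varrho$, both vanish together exactly when $|t|$ is an integer at
least~$2$.

Now suppose $z=t^2<1/\beta$. The product formulas for sine and cosine give
\[
F(z):=\log\frac{k(\phi_*t)}{k_0(\phi_*t)}=\sum_{l\ge1}\frac{d_l}{l}z^l,
\qquad
d_l=\beta^l+2\sum_{j\ge2}j^{-2l}-2\varrho^l\sum_{j\ge1}(2j-1)^{-2l}.
\]
At $t=1$ both $k_0(\phi_*t)$ and $k(\phi_*t)$ equal $a$. Their derivatives in
$t$ are $-(1+2a)/2$ and $-\phi_*\sin2\phi_*$, which agree by~\eqref{crit}. Thus
$F(1)=F'(1)=0$.

We have $1.093<\beta/\varrho<1.114$, $4\varrho>3$ and
$2\varrho^{-2}\sum_{j\ge2}j^{-4}<0.29$. Therefore
\begin{align*}
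d_l/\varrho^l&<1.114^l+0.29\cdot3^{2-l}-2<0&&(2\le l\le6),\\
d_l/\varrho^l&>1.093^8-2.01>0&&(l\ge8).
\end{align*}
Whatever the signs of $d_1$ and $d_7$, there are at most two sign changes. By
(F1), the only zero of $F$ in $(0,1/\beta)$ is at $1$, and it is exactly
double. Since $F(z)\to+\infty$ as $z\uparrow1/\beta$, the function $F$ is
positive on the rest of this interval.
\end{proof}

\begin{lemma}\label{l2}
Let $v_1,\dots,v_J$ be unit vectors. Let $s_1,\dots,s_J\in[0,L]$ satisfy
$\angle(v_b,v_{b'})\le|s_b-s_{b'}|$. For weights $w_b\ge0$, put
$|w|=\sum_bw_b$ and $\mathcal D=\sum_{b,b'}w_bw_{b'}\Delta(s_b-s_{b'})$. Then
\begin{equation}\label{welch}
\sum_{b,b'}w_bw_{b'}(v_b^\top v_{b'})^2\ \ge\ \frac{c_*|w|^2}{L+\pi}+\mathcal D.
\end{equation}
If moreover some $q_b>0$ satisfy $q_b=\sum_{b'}(v_b^\top v_{b'})^2w_{b'}q_{b'}$
for all $b$, then
\begin{equation}\label{mass}
|w|+\mathcal D\le(L+\pi)/c_*.
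\end{equation}
\end{lemma}

\begin{proof}
The form $[\nu,\nu']=\iint k_0(x-x')\,d\nu(x)\,d\nu'(x')$ on finite signed
measures is positive semidefinite by Lemma~\ref{l1}. Let $\nu$ put mass $w_b$
at $s_b$, and let $\nu'$ be Lebesgue measure on $[-\pi/2,L+\pi/2]$. Since
$k_0\le0$ outside $[-\pi/2,\pi/2]$, we have $[\nu,\nu']\ge c_*|w|$.
Plancherel's identity gives $[\nu',\nu']\le c_*(L+\pi)$. By Cauchy--Schwarz,
$[\nu,\nu]\ge c_*|w|^2/(L+\pi)$. Now~\eqref{welch} follows from
$(v_b^\top v_{b'})^2\ge k(s_b-s_{b'})$.

Under the additional hypothesis, symmetrization gives
\[
|w|=\sum_{b,b'}w_bw_{b'}(v_b^\top v_{b'})^2\,
\frac12\Big(\frac{q_{b'}}{q_b}+\frac{q_b}{q_{b'}}\Big)
\ge\frac{c_*|w|^2}{L+\pi}+\mathcal D
\ge2|w|-\frac{L+\pi}{c_*}+\mathcal D.\qedhere
\]
\end{proof}

\paragraph{Notation for one window.}
Lemmas~\ref{l3}--\ref{l6} concern $N$ observations from~\eqref{model}, with
indices uniform on one window of $J$ bins. We assume $N\to\infty$,
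$\lambda\to\infty$ and $N\lambda^2/p\to\Gamma\in(0,\infty)$. In particular
$N\lambda/p\to0$ and $\lambda^2/p\to0$. Let $b(u)$ be the bin of $u$, let $v_b$
be the value of $v$ at the midpoint of bin $b$, and set
\[
G_{bb'}=\sqrt\Gamma\,v_b^\top v_{b'},\qquad
\epsilon^2=\E\|v(U)-v_{b(U)}\|^2.
\]
Constants $C$ may depend on $\Gamma$, $T$ and the constants of
Assumption~\ref{a1}, but not on $J$ or $v$. Terms $o_P(1)$ are taken with
$\Gamma,J,T$ fixed, and are uniform in $v$.

Let $\bX$ and $\bZ$ be the $N\times p$ data and noise matrices. Let
$\bth=(\theta_i)$ and $\bmu=(\mu_{Y_i})$. A \emph{cell} is the set of
observations with a given bin $b$ and class $c$. Let $P_{bc}$ be the
corresponding coordinate projection of $\R^N$, and put $P_b=P_{b1}+P_{b2}$.
For an $N\times N$ matrix $A$, define
\[
G_b=\sum_{b'}G_{bb'}P_{b'},\qquad
G\circ A=\sum_{b,b'}G_{bb'}P_bAP_{b'},\qquad
\Omega=\frac{\bX\bX^\top-pI}{\sqrt{pN}}.
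\]
The matrix $G$ is positive semidefinite with diagonal $\sqrt\Gamma$. Hence
Schur's inequality gives $\|G\circ A\|\le\sqrt\Gamma\|A\|$.

Finally, define
\begin{equation}\label{se}
q_{-1,b}=0,\qquad q_{t,b}=\frac1J\sum_{b'}G_{bb'}^2\,m(q_{t-1,b'}).
\end{equation}
These numbers increase to a fixed point $q_b\in(0,\Gamma m(\infty)]$. Put
$\chi=1-m(0)/m(\infty)<1$. Concavity gives
$m((1-x)q)\ge(1-\chi x)m(q)$ for $x\in[0,1]$. By induction,
\begin{equation}\label{geo}
(1-\chi^{t+1})q_b\le q_{t,b}\le q_b.
\end{equation}

\begin{lemma}\label{l3}
There is a GOE matrix $W$, independent of the scores, labels and indices, such
that $\Omega_0=W+G\circ(\bth\bth^\top/N)$ satisfies
\[
\|\Omega_0\|\le C+o_P(1),\qquad\|\Omega-\Omega_0\|\le C\epsilon+o_P(1).
\]
In particular $\|\bX\bX^\top/p-I\|=o_P(1)$. Put
$h(u)=\sqrt{\lambda/p}\,\bX v(u)$ and $h_b=\sqrt{\lambda/p}\,\bX v_b$, and let
$\E_U$ average over a fresh index. Up to terms $o_P(1)$,
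\[
\|h_b-G_b\bth/\sqrt N\|\le C\epsilon,\qquad
\E_U\|h(U)-h_{b(U)}\|^2\le C\epsilon^2,\qquad
\E_U\|h(U)\|^4\le C.
\]
\end{lemma}

\begin{proof}
The two ensembles in (F2) are orthogonally invariant, so they can be coupled to
have the same Haar eigenvectors. By (F2) their ordered eigenvalues are
uniformly close to the semicircle quantiles. Hence
$\|(\bZ\bZ^\top-pI)/\sqrt{pN}-W\|=o_P(1)$.

The signal--noise cross term in $\Omega$ has expected squared Frobenius norm
$O(N\lambda/p)$. The signal term has entries
$\sqrt{N\lambda^2/p}\;\theta_i\theta_jv(U_i)^\top v(U_j)/N$. Replacing each
$v(U_i)$ by $v_{b(U_i)}$ changes it in Frobenius norm by at most
\[
C\,\frac{\|\bth\|}{\sqrt N}
\Big(\frac1N\sum_i\theta_i^2\|v(U_i)-v_{b(U_i)}\|^2\Big)^{1/2}
\le C\epsilon+o_P(1).
\]
This proves the claims on $\Omega$ and $\Omega_0$.

The signal part of $h(u)$ has entries
$(\lambda/\sqrt p)\theta_iv(U_i)^\top v(u)$, so it satisfies the three bounds
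by the law of large numbers. The norm of the noise part has fourth moment
$O((N\lambda/p)^2)$, uniformly in $u$.
\end{proof}

Put $\gamma_{t,bc}=\sigma_c^2/(1+\sigma_c^2q_{t,b})$. Define the diagonal
matrices
\[
Q_t=\sum_bq_{t,b}P_b,\qquad D_t=\sum_{b,c}\gamma_{t,bc}P_{bc},\qquad
O_t=\sum_{b,b',c}\frac{\pi_c}JG_{bb'}^2\gamma_{t-1,b'c}P_b.
\]
For a symmetric matrix $A$, define $a_t=a_t(A)$ by $a_{-1}=0$, $a_0=\bmu$ and
\begin{equation}\label{amp}
a_{t+1}=\bmu+D_t\{(G\circ A)a_t-O_ta_{t-1}-Q_t\bmu\}.
\end{equation}
All the coefficient matrices have norm at most $C$. Hence, for
$\|A\|,\|A'\|\le C$,
\begin{equation}\label{stab}
\|a_T(A)-a_T(A')\|\le C\sqrt N\,\|A-A'\|.
\end{equation}

\begin{lemma}\label{l4}
Let $a\in\R^N$ be a random vector with
$\|a-G_ba_T(\Omega_0)\|\le(\delta+o_P(1))\sqrt N$, where $\delta$ is bounded.
Put $d=\bX^\top a/\sqrt{pN}$. Then $\|d\|^2$ and $\sqrt\lambda\,d^\top v_b$ are
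both within $C(\delta+\delta^2+\epsilon)+o_P(1)$ of $q_{T,b}$.
\end{lemma}

\begin{proof}
We have $\|d\|^2=(1+o_P(1))\|a\|^2/N$ and
$\sqrt\lambda\,d^\top v_b=a^\top h_b/\sqrt N$. By Lemma~\ref{l3}
and~\eqref{se}, it suffices to show that for $t\le T$ and every $b$, the vector
$a_t=a_t(\Omega_0)$ satisfies
\begin{equation}\label{overlap}
\frac JN\|P_ba_t\|^2=m(q_{t-1,b})+o_P(1),\qquad
\frac JN\bth^\top P_ba_t=m(q_{t-1,b})+o_P(1).
\end{equation}

\emph{Step 1: the noise.} Put $\tilde W=G\circ W$. Let $\cV_{-1}=\{0\}$, let
$\cV_0$ be spanned by the vectors $P_{bc}\mathbf 1$ and $P_{bc}\bth$, and set
$\cV_{j+1}=\cV_j+\sum_{b,c}P_{bc}\tilde W\cV_j$. Let $\Pi_j$ project onto
$\cV_j\cap\cV_{j-1}^\perp$. These projections have bounded rank and commute
with every $P_{bc}$. Also $\Pi_i\tilde W\Pi_j=0$ when $|i-j|>1$. Put
$S=\sum_{j\le T}\Pi_{j+1}\tilde W\Pi_j$. We claim that, on $\cV_T$,
\begin{equation}\label{fock}
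\tilde W=S+S^\top+o_P(1),\qquad
S^\top P_{bc}S=\frac{\pi_c}J\sum_{b'}G_{bb'}^2P_{b'}+o_P(1).
\end{equation}

To see this, reveal the action of $W$ successively on
$\cV_0,\dots,\cV_{j-1}$. This determines $\cV_j$. Conditionally, the
compression of $W$ to $\cV_{j-1}^\perp$ is that of an independent GOE matrix
$W'$. Let $x,x'$ belong to an orthonormal basis of the range of $\Pi_j$. The
projection of $(G\circ W')x$ onto $\cV_j$ is $O_P(N^{-1/2})$. The inner product
of $P_{bc}(G\circ W')x$ and $P_{bc}(G\circ W')x'$ has variance $O(1/N)$ and
mean
\[
\frac{\tr P_{bc}}N\sum_{b'}G_{bb'}^2\,x^\top P_{b'}x'+O(1/N).
\]
Finally, $P_{bc}S$ maps the ranges of different $\Pi_j$ into orthogonal spaces.
This proves~\eqref{fock}.

\emph{Step 2: the iterates.} Define $\tilde a_t\in\cV_t$ by $\tilde a_{-1}=0$,
$\tilde a_0=\bmu$ and
\[
\tilde a_{t+1}=\bmu+D_t\{Q_t(\bth-\bmu)+S\tilde a_t\}.
\]
The vector $\tilde a_0$ satisfies~\eqref{overlap}. Suppose $\tilde a_t$ does.
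On cell $(b,c)$, the vector $S\tilde a_t$ is orthogonal to $\mathbf 1$ and
$\bth$, and has mean square $q_{t,b}+o_P(1)$ by~\eqref{fock}. Write $q=q_{t,b}$
and $\gamma=\gamma_{t,bc}$. Up to $o_P(1)$, the cell averages of
$\tilde a_{t+1,i}^2$ and $\theta_i\tilde a_{t+1,i}$ are
\[
\mu_c^2+\gamma^2(q^2\sigma_c^2+q)\qquad\text{and}\qquad
\mu_c^2+\gamma q\sigma_c^2.
\]
Both equal $\mu_c^2+\sigma_c^4q/(1+\sigma_c^2q)$. So $\tilde a_{t+1}$
satisfies~\eqref{overlap}.

Since $S^\top$ vanishes on $\cV_0$, equation~\eqref{fock} gives
$S^\top\tilde a_t=O_t\tilde a_{t-1}+o_P(\sqrt N)$. Together
with~\eqref{overlap} for $\tilde a_t$, this yields
\[
(G\circ\Omega_0)\tilde a_t=Q_t\bth+S\tilde a_t+O_t\tilde a_{t-1}+o_P(\sqrt N).
\]
Thus $\tilde a_t$ solves~\eqref{amp} up to $o_P(\sqrt N)$. It follows that
$\|a_t-\tilde a_t\|=o_P(\sqrt N)$.
\end{proof}

\begin{lemma}\label{l5}
Suppose the size of the second sample in the window tends to infinity. Then the
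error of Algorithm~\ref{alg}, given that the test index lies in the window, is
at most
\[
\frac1J\sum_be(q_{T,b})+C\sqrt\epsilon+o(1).
\]
\end{lemma}

\begin{proof}
Let $\cU_0$ be spanned by the cell indicators, and set
$\cU_{t+1}=\cU_t+\sum_{b,c}P_{bc}\bX\bX^\top\cU_t$. These spaces are invariant
under every $P_{bc}$, so $G_ba_T(\Omega)\in\cU_T$. Since
$S_{bc}=\bX^\top P_{bc}\bX$, we have $\bX^\top\cU_t=\cK_t$. Therefore
\begin{equation}\label{db}
d_b=\bX^\top G_ba_T(\Omega)/\sqrt{pN}\ \in\ \cK_T.
\end{equation}
Let $z(u)$ and $z_b$ be the projections of $\sqrt\lambda\,v(u)$ and
$\sqrt\lambda\,v_b$ onto $\cK_T$. By~\eqref{stab} and
Lemmas~\ref{l3}--\ref{l4},
\[
\|z_b\|^2\ge2\sqrt\lambda\,d_b^\top v_b-\|d_b\|^2\ge q_{T,b}-C\epsilon-o_P(1).
\]

The space $\cK_T$ lies in the row space of $\bX$. So the projection of any $x$
onto it has norm at most $(1+o_P(1))\|\bX x\|/\sqrt p$. Let $\delta_b^2$ be the
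average of $\|z(u)-z_b\|^2$ over bin $b$. Up to $o_P(1)$, Lemma~\ref{l3} gives
\[
\|z_b\|\le C,\qquad \frac1J\sum_b\delta_b^2\le C\epsilon^2,\qquad
\E_U\|z(U)\|^4\le C.
\]

Condition on the first sample. A projected observation from bin $b$ and class
$c$ has the form $\theta z(U)+\cN(0,I)$. Its law is within $C\delta_b$ in total
variation of
\[
\nu_{bc}=\cN(\mu_cz_b,\ I+\sigma_c^2z_bz_b^\top).
\]
Its mean and covariance differ from those of $\nu_{bc}$ by at most
$C(\delta_b+\delta_b^2)$, in Euclidean and Frobenius norm respectively. The
second sample estimates them consistently, because the dimension and the fourth
moments are bounded. The covariance of $\nu_{bc}$ is at least $I$. By Pinsker's
inequality, the fitted Gaussian is therefore within $C\delta_b+o_P(1)$ of
$\nu_{bc}$ in total variation, with $C$ free of the dimension.

The excess error of a plug-in rule is at most the $L^1$ error of its weighted
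class densities. Hence the error in bin $b$ is at most
$e(\|z_b\|^2)+C\delta_b+o_P(1)$. Average over $b$ and take expectations.
\end{proof}

\begin{lemma}\label{l6}
Let $K$ be the $J\times J$ tridiagonal matrix with diagonal entries $1$ and
adjacent entries $\cos\phi_*$. Let $\Xi$ be a $p\times J$ standard Gaussian
matrix. On bin $b$, let the curve equal column $b$ of
$\Xi(\Xi^\top\Xi)^{-1/2}K^{1/2}$. Suppose
$\Gamma=J/\{(1+2\cos^2\phi_*)\zeta'\}$ for a fixed $\zeta'>0$. Then the Bayes
error $r_{N,J}$ under this prior satisfies
\[
\liminf_{J\to\infty}\ \liminf_{N\to\infty}\ r_{N,J}\ \ge\ g(\zeta').
\]
\end{lemma}

\begin{proof}
The matrix $K$ is positive definite because $2\cos\phi_*<1$. Give the test
observation the number $0$, and write $b_i=b(U_i)$.

\emph{Step 1: Gaussian prior and side information.} Replace the matrix of
directions by $p^{-1/2}\Xi K^{1/2}$. This changes it by $O_P(p^{-1/2})$. Given
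$\Xi$ and the scores, the law of the $N+1$ observations changes by
$O_P(\sqrt{N\lambda/p})=o_P(1)$ in total variation. We work under this Gaussian
prior, and let $\ell$ be $\sqrt\lambda$ times the direction in bin $b_0$.

Also reveal $\sqrt\eta\,\theta_i+\cN(0,1)$ for each training observation. This
can only lower the Bayes error. Let $\cF$ be generated by the training data,
this side information and $b_0$. Put $\hat\bth=\E[\bth\mid\cF]$ and
$V=\Cov(\bth\mid\cF)$. Neither depends on $b_0$. Integrating (F3) over
$[0,N^{-1/2}]$ shows that some $\eta$ in this interval has
$\E\|V\|_F^2=O(N^{3/2})$. We use that value.

\emph{Step 2: the posterior of $\ell$.} Let $D$ be diagonal with entries
$\lambda K_{b_0b_i}/\sqrt p$. Let $M$ have entries
$\lambda\theta_i\theta_jK_{b_ib_j}/p$. Given the scores and bins, the columns
of $\bX$ are independent $\cN(0,I+M)$. Gaussian regression gives
\[
\ell\mid(\cF,\bth)\sim\cN(\bar\ell,\varsigma I_p),\qquad
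\bar\ell=p^{-1/2}\bX^\top(I+M)^{-1}D\bth,\qquad\varsigma\le\lambda/p.
\]
Put $x=p^{-1/2}\bX^\top D\bth$ and
$\hat x=\E[x\mid\cF]=p^{-1/2}\bX^\top D\hat\bth$. Since $\|D\|^2=O(1/N)$,
\[
\E\|\bar\ell-x\|^2=\E[(D\bth)^\top M^2(I+M)^{-1}D\bth]
\le\E[\|D\bth\|^2\,\tr M]=O(N\lambda/p).
\]
We have $\|\bX\|^2/p\to1$ in $L^2$, by the Gaussian norm bound for $\bZ$ and
the Frobenius bound for the signal. Hence $\E\|x\|^2=O(1)$ and
\begin{equation}\label{cov}
\E\|\Cov(x\mid\cF)\|_F\le\E[p^{-1}\|\bX\|^2\|D\|^2\|V\|_F]=O(N^{-1/4}).
\end{equation}
Every row of $K$ has squared norm at most $1+2\cos^2\phi_*$. Averaging over
$b_0$ therefore gives
\begin{equation}\label{half}
\E\|\hat x\|^2\le\E\|D\hat\bth\|^2+o(1)\le\E\hat\theta_1^2/\zeta'+o(1).
\end{equation}

\emph{Step 3: the test observation.} We claim that replacing $X_0$ by
$\theta_0\hat x+Z_0$ changes the joint law of $(\cF,Y_0,\theta_0,X_0)$ by
$o(1)$ in total variation.

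Given $\cF,\bth,Y_0,\theta_0$, the law of $X_0$ is
$\cN(\theta_0\bar\ell,(1+\theta_0^2\varsigma)I_p)$. Its distance from
$\cN(\theta_0x,I_p)$ is at most
$\theta_0^2\lambda/\sqrt p+|\theta_0|\|\bar\ell-x\|=o_P(1)$.

It remains to average over $x$, given $\cF$ and $\theta_0$. Put $y=x-\hat x$,
and let $y'$ be a conditionally independent copy. The part of the mixture with
$\|y\|>A$ has expected mass $O(A^{-2})$. The density of the remaining part with
respect to $\cN(\theta_0\hat x,I_p)$ has variance
\[
\E\big[1_{\{\|y\|,\|y'\|\le A\}}(e^{\theta_0^2y^\top y'}-1)\mid\cF,\theta_0\big]
\le\theta_0^2e^{\theta_0^2A^2}\|\Cov(x\mid\cF)\|_F.
\]
This is $o_P(1)$ by~\eqref{cov}. Letting $A\to\infty$ proves the claim. In
particular,
\begin{equation}\label{bayes}
r_{N,J}\ge\E\,e(\|\hat x\|^2)-o(1).
\end{equation}

\emph{Step 4: the size of $\hat x$.} Treat observation $0$ as one more training
point, with its label and side information. Let $\hat\theta_0$ be the posterior
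mean of $\theta_0$. By exchangeability and Jensen's inequality,
$\E\hat\theta_1^2\le\E\hat\theta_0^2$.

Since $\eta\to0$, the side information on $\theta_0$ can be replaced by pure
noise at cost $o(1)$ in total variation. After this replacement and that of
Step~3, the least mean squared error for $\theta_0$ is
$\E\theta^2-\E\,m(\|\hat x\|^2)$. Both $\theta_0$ and $\hat\theta_0$ have
bounded fourth moments in the original model. Truncating $\hat\theta_0$ at a
large constant therefore transfers this lower bound to that model, up to
$o(1)$. Hence
\[
\E\hat\theta_0^2\le\E\,m(\|\hat x\|^2)+o(1)\le m(\E\|\hat x\|^2)+o(1).
\]
Combining this with~\eqref{half} and~\eqref{gdef} gives
$\limsup_N\E\|\hat x\|^2\le q_{\zeta'}$.

For a bound in the other direction, use $d_b$ from~\eqref{db} with
$G=\sqrt\Gamma K$. It is a function of the training data. By Step~2,
$d_{b_0}^\top(\ell-\hat x)=o_P(1)$. By Lemma~\ref{l4} with $\epsilon=0$, and by
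Step~1, both $d_b^\top\ell$ and $\|d_b\|^2$ equal $q_{T,b}+o_P(1)$ on
$\{b_0=b\}$. Thus $\|\hat x\|^2\ge q_{T,b_0}-o_P(1)$. The two bounds give
\[
\limsup_N\E(\|\hat x\|^2-q_{\zeta'})_+\le\frac1J\sum_b(q_{\zeta'}-q_{T,b})_+.
\]
For $b$ more than $T+1$ bins from either end, $q_{T,b}$ is the $(T+1)$th
iterate of $q\mapsto m(q)/\zeta'$ started at $0$. These iterates converge to
$q_{\zeta'}$. So the right side vanishes as $J\to\infty$ and then
$T\to\infty$. The lemma follows from~\eqref{bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Upper bound.} Fix $R\ge2$, $T$ and $J$, and take $H=\lceil B/R\rceil$.
By Hoeffding's inequality, the error of $\hat y_{\rm DKDA}$ exceeds that of
this candidate by $O(n^{-1/4}\sqrt{\log n})$ at most. In each window, the size
$N$ of the first sample satisfies
\[
N\lambda^2/p\to\Gamma=\frac{R-1}{c_*\zeta}
\]
in probability. The second sample also grows, because $n/B\to\infty$.

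Let $L$ be the angle travelled in a window, so that $\epsilon^2\le2L/J$. Write
$\langle\cdot\rangle$ for the average over a uniformly chosen window and two
independent uniform bins $b,b'$ in it. Then $\langle L\rangle\le R$. Put
$\zeta_b=m(q_b)/q_b$, so that $e(q_b)=g(\zeta_b)$. Lemma~\ref{l5}
and~\eqref{geo} give, uniformly in $v\in\mathcal C(B)$,
\begin{equation}\label{upper}
\Err(\hat y_{\rm DKDA},v)\le\langle g(\zeta_b)\rangle
+C_R\chi^{T/2}+C_{R,T}J^{-1/4}+o(1).
\end{equation}

Let $s_b$ be the value of $s_v$ at the midpoint of bin $b$. The fixed point
equation of~\eqref{se} is the hypothesis of~\eqref{mass}, with
$w_b=\Gamma\zeta_b/J$. Dividing~\eqref{mass} by $\Gamma$ and averaging over
windows gives
\begin{equation}\label{budget}
\langle\zeta_b\rangle+\Gamma\langle\zeta_b\zeta_{b'}\Delta(s_b-s_{b'})\rangle
\le\zeta\,\frac{R+\pi}{R-1}.
\end{equation}
The function $\bar g$ is concave and nondecreasing, so
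$\langle g(\zeta_b)\rangle\le\bar g(\zeta(R+\pi)/(R-1))$. Let $n$, $J$, $T$ and
$R$ tend to infinity, in that order.

\emph{Lower bound.} Fix $\delta>0$. By continuity, there are
$\zeta_1,\zeta_2>0$ and weights $f_1,f_2\ge0$ with $f_1+f_2=1$ such that
\[
f_1\zeta_1+f_2\zeta_2<\zeta,\qquad
f_1g(\zeta_1)+f_2g(\zeta_2)\ge\bar g(\zeta)-\delta.
\]
Split $[0,1]$ into intervals of lengths $f_1$ and $f_2$. Fill interval $j$ with
windows of $J$ bins, each bin having length
\[
l_j=\frac{p}{(1+2\cos^2\phi_*)\,\zeta_j\,n\lambda^2}.
\]
Draw the curve independently in each window from the prior of Lemma~\ref{l6}.
Use a fixed unit vector on the leftover set, which has length $O(1/B)$.

Each jump within a window has angle $\phi_*$, and every other jump has angle at
most $\pi$. The total angle is therefore at most
\[
\Big(\phi_*+\frac\pi J\Big)\sum_j\frac{f_j}{l_j}+O(1)
=B\Big(1+\frac{\pi}{J\phi_*}\Big)\frac{f_1\zeta_1+f_2\zeta_2}{\zeta}\,(1+o(1)).
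\]
This is at most $B$ when $J$, and then $n$, are large. Observations outside the
window of the test point are independent of the curve inside it. By
Lemma~\ref{l6}, every classifier has average error at least
$\bar g(\zeta)-2\delta$ for large $J$ and $n$.

Finally, replace each jump by an infinitely differentiable passage along a
shortest great-circle arc. Make the passages so short that their total duration
is $o(1/n)$. The total angle is unchanged, and with probability tending to one
no observation falls in a passage. So the bound also holds for smooth curves.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Here $m\equiv1$, so $g(\zeta)=\Phi(-x)$ and $g'(\zeta)=x^3\varphi(x)/2$, where
$x=\zeta^{-1/2}$. Thus $g(0)=0$, and $g$ is strictly convex on $[0,1/3]$ and
strictly concave afterwards. Its concave majorant follows the tangent through
the origin up to the point of contact, and then follows $g$. The contact
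condition $g(\zeta)=\zeta g'(\zeta)$ reads $2\Phi(-x)=x\varphi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Write $g(x)=g(\zeta)+\alpha(x-\zeta)-\omega(x)$, where $\omega$ is continuous,
nonnegative and zero only at $\zeta$. Then $\bar g(\zeta)=g(\zeta)$. Since $g$
is nondecreasing and bounded, $\alpha>0$ and $\omega(x)\to\infty$ as
$x\to\infty$. By~\eqref{upper} and~\eqref{budget},
\[
\langle\omega(\zeta_b)\rangle
+\alpha\Gamma\langle\zeta_b\zeta_{b'}\Delta(s_b-s_{b'})\rangle\to0
\]
as $n,J,T,R\to\infty$ in that order. In particular $\zeta_b\to\zeta$ in
probability.

The points $U$ and $U'$ lie in the same window with probability $1-O(t/R)$. On
this event, their joint density relative to two independent points of a random
window is at most $R/t$. Since $\Gamma$ is of order $R$, it follows that
$\Delta(s_{b(U)}-s_{b(U')})\to0$ in probability in the same iterated limit.

The mean of $|s_{v_n}(U)-s_{b(U)}|$ is at most $R/J$, and the same holds for
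$U'$ on $\{U'<1\}$. Since $\Delta$ is uniformly continuous,
$\Delta(s_{v_n}(U')-s_{v_n}(U))\to0$ in probability as $n\to\infty$. Its
argument is nonnegative with mean at most $t$, and is therefore tight. By
Lemma~\ref{l1}, $\Delta$ vanishes only on $\phi_*\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The lower bound follows by taking $\cW=\{0\}$. For the upper bound, use the
windows and bins from the proof of Theorem~\ref{t1}. Let $\bX_\perp$ and
$\bX_\cW$ hold the coordinates of the first sample in $\cW^\perp$ and $\cW$.
The matrix $\bX_\perp$ follows model~\eqref{model}. Lemma~\ref{l3} therefore
gives
\[
\Omega=\Omega_0+E+A,\qquad A=\bX_\cW\bX_\cW^\top/\sqrt{pN},\qquad
\|E\|\le C\epsilon+o_P(1).
\]
For a large constant $\tau$, put $F=(I+\Omega/\tau)^{-1}$ and
$F_0=(I+\Omega_0/\tau)^{-1}$. Since $A$ is positive semidefinite, both have
norm at most $2$ with probability tending to one.

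Define $\cU_t$ as in Lemma~\ref{l5}, with $F$ in place of $\bX\bX^\top$. In
each bin, minimize the error on the second sample over rules that test whether
$d^\top x$ lies in an interval or in its complement, with
$d\in\bX^\top F\cU_T$. This class has bounded VC dimension. It therefore
suffices to exhibit one good rule in it.

Call a vector \emph{regular} if it is built from $\bmu$ by fixed linear
combinations and by applying $\Omega_0$, $F_0$ and the $P_{bc}$. Given the
cells, a regular vector $x$ is independent of $A$ and exchangeable within
cells. Let $P_A$ project onto the range of $A$. The rows of $\bX_\cW$ are
independent and symmetric, so the conditional mean of $P_A$ is diagonal with
trace at most $r$. Hence $\|P_Ax\|=O_P(N^{-1/2})\|x\|$.

We have $\Omega F=\tau(I-F)$. It follows that $\|FA\|\le C\tau$ and
\[
\Omega F-\Omega_0F_0=\tau(F_0-F)=FEF_0+(FA)P_AF_0.
\]
The last term, and its product with $G$ under $\circ$, map every regular vector
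of norm $O_P(\sqrt N)$ to $o_P(\sqrt N)$. Write $\approx$ for equality up to a
vector of norm $(C_\tau\epsilon+o_P(1))\sqrt N$. The vectors $a_t(\Omega_0F_0)$
are regular, so induction in~\eqref{amp} gives
\[
a:=G_ba_T(\Omega F)\ \approx\ x:=G_ba_T(\Omega_0F_0),\qquad Fa\approx F_0x.
\]
Here $a\in\cU_T$. Since $\tau(x-F_0x)=\Omega_0F_0x$, we also have
\[
AFa=\tau(a-Fa)-(\Omega_0+E)Fa\approx0.
\]
Moreover, \eqref{stab} shows that $F_0x$ is within $C\sqrt N/\tau$ of
$G_ba_T(\Omega_0)$.

Take $d=\bX^\top Fa/\sqrt{pN}$. Its component in $\cW$ satisfies
$\bX_\cW d_\cW=AFa$. Let $x_0$ be the component of the test point in $\cW$, and
put $\kappa=x_0^\top(\bX_\cW^\top\bX_\cW)^{-1}x_0$. By exchangeability of
leverages, $\E[\kappa/(1+\kappa)]\le r/(N+1)$. Thus $N\kappa$ is tight,
uniformly in all parameters, and
\[
|d_\cW^\top x_0|\le\sqrt\kappa\,\|AFa\|
\le\sqrt{N\kappa}\,(C_\tau\epsilon+o_P(1)).
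\]

Apply Lemmas~\ref{l3} and~\ref{l4} to the component of $d$ in $\cW^\perp$, and
recall that $\langle\epsilon^2\rangle\le2R/J$. For a test point in a random bin
$b$, we obtain
\[
d^\top X_0=q_{T,b}\,\theta_0+\sqrt{q_{T,b}}\;\cN(0,1)+\text{remainder},
\]
where the remainder tends to zero in probability as $n,J,\tau\to\infty$ in that
order. Fix $\delta>0$. In bins with $q_{T,b}\ge\delta$ the main term has a
bounded density, so the scalar Bayes rule attains $e(q_{T,b})$ on average in
this limit. In the other bins a constant rule is within $C\sqrt\delta$ of
$e(q_{T,b})$. Letting $\delta\to0$, the error is asymptotically at most
$\langle e(q_{T,b})\rangle$. Now~\eqref{geo} and~\eqref{budget} complete the
proof as for Theorem~\ref{t1}.
\end{proof}

\end{document}
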